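# A Sharp Threshold for the Pontryagin Maximum Principle in Quenching Time Optimal Control of Some Rotating Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the quenching time of the system
$$\dot y=\frac{y}{(1-\|y\|)^{p}}+\frac{Jy}{(1-\|y\|)^{m}}+B(t)u,\qquad \|u\|\le\rho_0,$$
in the unit ball of $\mathbb R^d$. Here $p>0$, $m\ge0$, the matrix $J\neq0$ is skew-symmetric, and the initial radial drift exceeds the bound on the control term. For $d=2$, $p=1$ and no rotation, P. Lin proved a maximum principle whose adjoint state vanishes at the quenching time. We show that this principle holds for all bounded $\alpha$-Hölder matrices $B$ (bounded measurable ones if $\alpha=0$) if and only if $m(1-\alpha)<2p+1$. At and beyond this threshold we construct two examples with uniformly invertible $B$. In the first, the optimal time is constant on an open set of initial states, and some optimal controls have no nontrivial adjoint state satisfying the maximum condition. In the second, the optimal control is unique and its adjoint state tends to infinity.

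**Key Words.** quenching time, maximum principle, transversality condition, Hölder regularity, phase locking

**AMS subject classifications.** 49K15, 49J15, 34A34

## 1 Introduction

This paper determines how much rotation can be added to a radial quenching system before the Pontryagin maximum principle is lost. We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle\cdot,\cdot\rangle$ for the inner product, and a dot for $d/dt$. As in [6], $f_y$ is the transpose of the Jacobian matrix of $f$. Let $\mathcal B^0=L^\infty(0,+\infty;\mathbb R^{d\times d})$. For $0<\alpha\le1$, let $\mathcal B^\alpha$ be the space of bounded, uniformly $\alpha$-Hölder matrix functions on $[0,+\infty)$, with its usual norm. Given $\rho_0>0$, put
$$\mathcal U_{ad}=\{u:[0,+\infty)\to\mathbb R^d;\ u\text{ is measurable and }\|u(t)\|\le\rho_0\text{ a.e.}\}.$$

Fix $d\ge2$, $p>0$, $m\ge0$ and a real skew-symmetric $d\times d$ matrix $J$. For $B\in\mathcal B^0$ we study
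$$\dot y=f(y)+B(t)u(t),\quad y(0)=y^0,\qquad f(y)=\frac{y}{(1-\|y\|)^p}+\frac{Jy}{(1-\|y\|)^m}. \tag{1.1}$$
Set
$$F(r)=\frac r{(1-r)^p},\qquad K_0=\rho_0\operatorname*{ess\,sup}_t\|B(t)\|,\qquad S=\{y;\ \|y\|<1,\ F(\|y\|)>K_0\}.$$
If $y^0\in S$ and $u\in\mathcal U_{ad}$, then $\|y(t)\|\to1$ and $\|f(y(t))\|\to+\infty$ at a finite quenching time $T_q(y^0,u)$. The problem
$$(P)_{y^0}\qquad t^*=\min_{u\in\mathcal U_{ad}}T_q(y^0,u)$$
has optimal controls (Lemma 2.1).

Let $u^*$ be an optimal control with state $y^*$. A *multiplier* for $u^*$ is a nontrivial solution of
$$\dot\psi(t)=-f_y(y^*(t))\psi(t),\qquad t\in[0,t^*), \tag{1.2}$$
such that
$$\langle\psi(t),B(t)u^*(t)\rangle=\max_{\|u\|\le\rho_0}\langle\psi(t),B(t)u\rangle\quad\text{for a.e. }t\in[0,t^*). \tag{1.3}$$
We also consider the terminal condition
$$\lim_{t\to t^*}\psi(t)=0. \tag{1.4}$$
Conditions (1.2) and (1.4) together say that $\psi(t)=\int_t^{t^*}f_y(y^*)\psi\,ds$, where the integral may be improper.

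For $d=2$, $p=1$ and $J=0$, the field $f$ is the field $f^{(2)}$ of Lin [6]. Theorem 1.3 of [6] gives every optimal control a multiplier satisfying (1.4), for arbitrary nontrivial $B\in\mathcal B^0$. Inside the disc, it covers the initial states with $F(\|y^0\|)>2K_0$. Lin proposes extending the study to more general fields in $\mathbb R^d$.

The fields (1.1) are a natural test, because the rotation does not appear in the equation for $\|y\|$. The invariant regions, the bound on the quenching time and the rate estimate obtained in [6] for $f^{(2)}$ therefore remain valid for every $m$. The maximum principle does not, as the following three theorems show.

**Theorem 1.1.** *Let $0\le\alpha\le1$ and $m(1-\alpha)<2p+1$. Let $B\in\mathcal B^\alpha$, $\rho_0>0$ and $y^0\in S$. Then every optimal control of $(P)_{y^0}$ has a multiplier satisfying (1.4). It can be chosen so that, for some $C,\eta>0$,*
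$$\Big\|F(\|y^*(t)\|)\psi(t)-\frac{y^*(t)}{\|y^*(t)\|}\Big\|\le C(1-\|y^*(t)\|)^\eta,\qquad t\in[0,t^*). \tag{1.5}$$

When $m\ge2p+1$, define the critical exponent
$$\alpha_c=1-\frac{2p+1}{m}\in[0,1).$$

**Theorem 1.2.** *Let $J\ne0$, $m\ge2p+1$ and $\rho_0=1$. There are $B\in\mathcal B^{\alpha_c}$, numbers $0<\tau<T$ and a nonempty open set $O\subset S$ such that, for every $y^0\in O$:*

*(i) the optimal time of $(P)_{y^0}$ is $T$;*

*(ii) every admissible control agrees on $[0,\tau]$ with some optimal control;*

*(iii) some optimal control has no multiplier.*

**Theorem 1.3.** *Let $J\ne0$, $m\ge2p+1$ and $\rho_0=1$. There are $B\in\mathcal B^{\alpha_c}$ and $y^0\in S$ such that the optimal control of $(P)_{y^0}$ is unique on $[0,t^*]$, up to a null set. This control has a multiplier, unique up to a positive factor, and*
$$\lim_{t\to t^*}\|\psi(t)\|=+\infty.$$

In both examples, $B$ is smooth before the optimal time, $\|B(t)^{-1}\|\le1$ for all $t$, and $F(\|y^0\|)>2K_0$. If $0\le\alpha<\alpha_c$, then $B$ can also be taken arbitrarily close to the identity matrix $I$ in $\mathcal B^\alpha$.

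Since $\mathcal B^{\alpha_c}\subset\mathcal B^\alpha$ for $\alpha\le\alpha_c$, we obtain a classification that includes the endpoint.

**Corollary 1.4.** *Let $J\ne0$ and $0\le\alpha\le1$. Each statement below holds for all $B\in\mathcal B^\alpha$, $\rho_0>0$ and $y^0\in S$ if and only if $m(1-\alpha)<2p+1$:*

*(a) every optimal control has a multiplier satisfying (1.4);*

*(b) every optimal control has a multiplier;*

*(c) at least one optimal control has a multiplier satisfying (1.4).*

For $p=1$ and bounded measurable $B$, as in [6], the principle thus extends exactly to $m<3$. For Lipschitz $B$ it holds for every $m$. We do not treat initial states outside the ball.

The notion of quenching goes back to Kawarada [4]. Minimal blowup time was studied by Lin and Wang [7], and minimal quenching time by Lin [6]. Lou and Wang [8] proved the maximum principle with (1.4) for blowup systems made of a radial field, a linear term with locally bounded coefficients, and a control term. They treated autonomous blowup and quenching systems in [9]. In (1.1) the system is non-autonomous and the angular velocity may be unbounded, so these results do not cover it.

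The closest general result is that of Lou, Wen and Xu [10, Theorem 2.6]. For systems that are singular at a closed convex target, they show that *at least one* optimal relaxed control has a multiplier. In [10, Remark 2.5] they state their expectation that every optimal relaxed control has one. The inversion $y\mapsto y/\|y\|^2$ puts (1.1) into their setting, with the closed unit ball as target. It preserves the existence of multipliers, and relaxation changes nothing because the velocity sets are convex. Theorem 1.2 therefore disproves that expectation, and Corollary 1.4(b) gives its exact range of validity for (1.1).

The examples use phase locking to a drive of varying frequency, a mechanism known from the synchrotron [11] and as autoresonance [2]. The following heuristic explains the exponent. At distance $x$ from the sphere, the state rotates with frequency of order $x^{-m}$. An $\alpha$-Hölder matrix can oscillate at this frequency with amplitude $x^{m\alpha}$. The relative phase then behaves like a pendulum with squared frequency $x^{m\alpha-m-1}$, while the remaining time is of order $x^{p+1}$. There is time for locking precisely when $m(1-\alpha)\ge2p+1$.

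To prove the examples, we build moving hypersurfaces that no admissible trajectory can overtake. For Theorem 1.3 this is a verification argument in the sense of Krotov [5]. Its conclusion is a finite-time counterpart of Halkin's failure of transversality on an infinite horizon [3].

For Theorem 1.1 we stop the system at $t^*-\varepsilon$, as in [6], and use a penalty centred at the given optimal control, as in Barbu [1]. The main new estimate concerns the angular momentum $\langle\psi,Jy\rangle$. The maximum condition makes its derivative nearly a total derivative. This cancellation uses the Hölder continuity of $B$, although the control is only measurable and $B$ may be singular.

Section 2 contains the lemmas, Section 3 proves Theorem 1.1, and Sections 4 and 5 give the two examples.

## 2 Preliminary Lemmas

We use the notation
$$r=\|y\|,\quad x=1-r,\quad e=y/r,\quad P_e=I-ee^T,\quad b=Bu,$$
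$$g(r)=(1-r)^{-p},\qquad \Omega(r)=(1-r)^{-m}.$$
Primes on $F$, $g$ and $\Omega$ denote derivatives in $r$. System (1.1) becomes
$$\dot r=F(r)+\langle b,e\rangle,\qquad \dot e=\Omega(r)Je+r^{-1}P_eb. \tag{2.1}$$
In Sections 2.1, 2.3 and 3, constants may depend on $f,\alpha,B,\rho_0$ and $y^0$, but not on the control or on time.

### 2.1 Quenching rate and existence

**Lemma 2.1.** *Let $B\in\mathcal B^0$ and $y^0\in S$. For every $u\in\mathcal U_{ad}$, the time $T_q=T_q(y^0,u)$ is finite, and*
$$C^{-1}x^{-p}\le-\dot x\le Cx^{-p}\ \text{ a.e.},\qquad C^{-1}(T_q-t)\le x(t)^{p+1}\le C(T_q-t). \tag{2.2}$$
*For $t_1<t^*$, weak convergence of admissible controls in $L^2(0,t_1)$ implies uniform convergence of their states on $[0,t_1]$. Problem $(P)_{y^0}$ has an optimal control.*

**Proof.** The function $F$ is increasing and $F(\|y^0\|)>K_0$. Hence $r$ increases, and
$$\big(1-K_0/F(\|y^0\|)\big)F(r)\le\dot r\le2F(r).$$
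This gives the first estimate in (2.2), and integration gives the second.

Let $t^*=\inf_uT_q>0$. By (2.2), on $[0,t_1]$ all states lie in one compact subset of $\{0<\|y\|<1\}$. The convergence statement follows from the Arzelà–Ascoli theorem and uniqueness for (1.1).

Finally, take a weak limit $u$ of a minimizing sequence. Its state satisfies $x(t)^{p+1}\le C(t^*-t)$ for all $t<t^*$. Thus $T_q(y^0,u)=t^*$. ∎

We shall often use the following consequence of (2.2):
$$\int_t^{T_q}x(s)^{k}\,ds\le C_k\,x(t)^{k+p+1}\qquad\text{if }k+p+1>0. \tag{2.3}$$

### 2.2 Cancellation for maximizing controls

For an interval $\Sigma=[\sigma_0,\sigma_1]$, write $[\varphi]_\Sigma=\varphi(\sigma_1)-\varphi(\sigma_0)$.

**Lemma 2.2.** *There are $\ell,C>0$, depending only on $J$ and $d$, with the following property. Let $\Sigma$ have length at most $\ell$, and let $h(\sigma)=D\exp(\sigma J)z$ for a constant $d\times d$ matrix $D$ and a constant vector $z$. Let $A>0$ and $0<\delta\le1$. Suppose that measurable functions $u,v,w$ satisfy, a.e. on $\Sigma$,*
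$$\|h\|\le A,\quad \|v-h\|\le A\delta,\quad \|w-h'\|\le A\delta,\quad \|u\|\le1,\quad\langle u,v\rangle=\|v\|.$$
*Then*
$$\Big|\int_\Sigma\langle u,w\rangle\,d\sigma-\big[\|h\|\big]_\Sigma\Big|\le CA\delta(1+|\log\delta|).$$

**Proof.** By the Cayley–Hamilton theorem, each component $k=h_i'$ solves a fixed linear equation of order $d$ with constant coefficients. Suppose that $k$ has $d$ distinct zeros in $\Sigma$. By Rolle's theorem, each of $k,\dots,k^{(d-1)}$ has a zero there. The number $Z=\max_{j<d}\sup_\Sigma|k^{(j)}|$ then satisfies $Z\le C\ell Z$. Choose $\ell$ so that $C\ell<1$, which forces $k\equiv0$. Thus, for each $i$, the interval $\Sigma$ splits into at most $d$ intervals on which $h_i$ is monotone.

Where $\|h\|>A\delta$, we have $v\neq0$ and $u=v/\|v\|$, so that $\big\|u-h/\|h\|\big\|\le2A\delta/\|h\|$. Using the trivial bound elsewhere, we get a.e.
$$\Big|\langle u,w\rangle-\frac{d}{d\sigma}\|h\|\Big|\le A\delta+2\|h'\|\min\Big\{1,\frac{A\delta}{\|h\|}\Big\}\le A\delta+2\sum_{i=1}^d|h_i'|\min\Big\{1,\frac{A\delta}{|h_i|}\Big\}.$$
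On an interval where $h_i$ is monotone, the integral of the $i$th summand is at most
$$\int_{-A}^{A}\min\{1,A\delta/|s|\}\,ds=2A\delta(1+|\log\delta|).$$
Adding these bounds proves the lemma. ∎

### 2.3 Uniform estimate of adjoint states

For a state $y$ and a vector function $\psi$, put
$$\Psi=F(r)\psi-e,\qquad L=\langle\psi,Jy\rangle,\qquad \mathcal E=\|\Psi\|+x^{-m}|L|.$$

**Lemma 2.3.** *Under the assumptions of Theorem 1.1, there are positive constants $\eta,x_*,\varepsilon_*,C_*$ with the following property. Let $u\in\mathcal U_{ad}$ have state $y$, and let $0\le t_0<t_1<T_q(y^0,u)$. Suppose that $\psi$ satisfies (1.2) and (1.3) on $[t_0,t_1]$, with $(y,u)$ in place of $(y^*,u^*)$. If $x(t_0)\le x_*$ and $\mathcal E(t_1)\le\varepsilon_*$, then*
$$\mathcal E(t)\le C_*\big(\mathcal E(t_1)+x(t)^\eta\big),\qquad t\in[t_0,t_1]. \tag{2.4}$$

**Proof.** It suffices to prove (2.4) at a time $t$ under the extra assumption that $\mathcal E\le1$ on $[t,t_1]$, with $C_*\geq1$ independent of $x_*$ and $\varepsilon_*$. Indeed, if we then choose $C_*(\varepsilon_*+x_*^\eta)\le1/2$, continuity removes the extra assumption. We may therefore use
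$$\|\psi\|\le Cx^p,\qquad |L|\le x^m. \tag{2.5}$$

*Step 1. The equations for $\Psi$ and $L$*

Equation (1.2) reads
$$\dot\psi=\Omega J\psi-g\psi-\big(g'\langle y,\psi\rangle+\Omega'L\big)e. \tag{2.6}$$
Together with (2.1) and $F'=g+rg'$, this gives
$$\dot L=\langle\psi,JBu\rangle, \tag{2.7}$$
$$\dot\Psi=\Omega J\Psi+rg'P_e\Psi+F'\langle b,e\rangle\psi-F\Omega'Le-r^{-1}P_eb.$$
We have $\langle\Psi,J\Psi\rangle=0$ and $rg'\langle\Psi,P_e\Psi\rangle\ge0$. Integrating backward from $t_1$ and using (2.5), we obtain
$$\|\Psi(t)\|\le\|\Psi(t_1)\|+C\int_t^{t_1}\big(x^{-1}+m\,x^{-p-m-1}|L|\big)\,ds. \tag{2.8}$$

*Step 2. The estimate of $L$*

We claim that, for some $\eta\in(0,p]$,
$$|L(t)-L(t_1)|\le Cx(t)^{m+\eta}. \tag{2.9}$$

*Case 1. $m<2p+1$.* By (2.7), (2.5) and (2.3), the left side is at most $Cx(t)^{2p+1}$. Take $\eta=\min\{p,\,2p+1-m\}$.

*Case 2. $m\ge2p+1$.* Put $\kappa=m-2p-1$. The hypothesis says that $m\alpha>\kappa$. Set
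$$\theta=\min\{m\alpha,\ m-p-1\}>\kappa,\qquad \eta=(\theta-\kappa)/2\in(0,p/2].$$
Introduce a new time $\sigma$ by $d\sigma=x^{-m}ds$, and let
$$z=x^m\psi,\qquad v=B^Tz,\qquad w=B^TJz.$$
By (2.7) and the maximum condition,
$$\frac{dL}{d\sigma}=-\langle u,w\rangle,\qquad\langle u,v\rangle=\rho_0\|v\|.$$
From (2.5) and (2.6) we have $\|\dot\psi-\Omega J\psi\|\le C/x$. Together with (2.2), this gives
$$\|z\|\le Cx^{m+p},\qquad\Big\|\frac{dz}{d\sigma}-Jz\Big\|\le Cx^{2m-1},\qquad\Big|\frac{d\log x}{d\sigma}\Big|\le Cx^{m-p-1}\le C. \tag{2.10}$$

Divide the $\sigma$-interval corresponding to $[t,t_1]$ into consecutive intervals $\Sigma_j$ of length $\ell$, the last possibly shorter. Let $\sigma_j$ be the left endpoint of $\Sigma_j$, and let $x_j,z_j,B_j$ be the values there. On $\Sigma_j$, $x$ is comparable to $x_j$. The duration of $\Sigma_j$ in the original time is therefore at most $Cx_j^m$. Except for the last interval, it is also at least $C^{-1}x_j^m$.

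Hölder continuity and (2.10) yield, on $\Sigma_j$,
$$\|B-B_j\|\le Cx_j^{m\alpha},\qquad\|z-\exp((\sigma-\sigma_j)J)z_j\|\le Cx_j^{m+p}x_j^{m-p-1}.$$
Apply Lemma 2.2 to $u/\rho_0$, $v$ and $w$, with
$$h=B_j\exp((\sigma-\sigma_j)J)z_j,\qquad A=Cx_j^{m+p},\qquad\delta=x_j^\theta.$$
Since $\|v-h\|\le A\delta$ also holds at the endpoints, we get
$$\Big|\big[L+\rho_0\|v\|\big]_{\Sigma_j}\Big|\le Cx_j^{m+p+\theta}(1+|\log x_j|)\le Cx_j^{m+p+\kappa+\eta}.$$
Now sum over $j$. The increments telescope. The last interval and the two end values of $\|v\|$ contribute at most $Cx(t)^{m+p}$. Hence
$$|L(t)-L(t_1)|\le Cx(t)^{m+p}+C\int_t^{t_1}x^{p+\kappa+\eta}\,ds\le Cx(t)^{m+\eta}.$$
This proves (2.9).

*Step 3. The proof of (2.4)*

Estimate (2.9) holds with any $s\in[t,t_1]$ in place of $t$. Insert it into (2.8). By (2.2),
$$\int_t^{t_1}m\,x^{-p-m-1}\,ds\le Cx(t_1)^{-m}.$$
Using (2.3) for the other terms, we find
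$$\|\Psi(t)\|\le C\mathcal E(t_1)+Cx(t)^p+Cx(t)^\eta.$$
Since $x$ decreases, (2.9) also gives $x(t)^{-m}|L(t)|\le\mathcal E(t_1)+Cx(t)^\eta$. These two bounds imply (2.4). ∎

### 2.4 Reference trajectories and rotating matrices

In this subsection and in Sections 4 and 5, we assume $J\ne0$ and $m\ge2p+1$. We write
$$\kappa=m-2p-1=m\alpha_c.$$
Choose $\omega>0$ and orthonormal vectors $n_1^0,n_2^0$ with $Jn_1^0=\omega n_2^0$ and $Jn_2^0=-\omega n_1^0$. For positive constants $M,N$ and $0<\xi\le1/2$, put
$$\bar r=1-\xi,\qquad\beta=M\xi^\kappa,\qquad a=N\xi^{m-p}=N\xi^{\kappa+p+1}.$$

Each example specifies two smooth bounded functions $b_1(\xi)>0$ and $b_2(\xi)$. For small $\xi_0>0$, define $\xi(t)$ and $\phi(t)$ by
$$\dot\xi=-F(\bar r)-b_1,\quad\xi(0)=\xi_0,\qquad\dot\phi=\Omega(\bar r)+\frac{b_2}{\omega\bar r},\quad\phi(0)=0. \tag{2.11}$$
Let $T$ be the finite time at which $\xi$ reaches zero. On $[0,T)$ set
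$$n_i=\exp(\phi J)n_i^0,\qquad\bar y=\bar rn_1,\qquad\bar b=b_1n_1+b_2n_2.$$
Then $\dot{\bar y}=f(\bar y)+\bar b$, and $\bar y$ quenches at $T$.

From now on, $o(1)$ denotes a quantity that tends to zero as $\xi_0\to0$ with $M,N$ fixed. The convergence is uniform in $t\in[0,T)$ and in the states and controls under consideration. Thus
$$\dot\xi=-(1+o(1))\xi^{-p},\quad\dot a=-(N(m-p)+o(1))\xi^\kappa,\quad a=o(\xi),\quad a=o(\xi^\kappa). \tag{2.12}$$

For a unit vector $e$, define
$$c_i=\langle e,n_i\rangle,\qquad q=c_1c_2,\qquad Q=c_1^2-c_2^2,\qquad\nabla_eq=P_e(c_2n_1+c_1n_2).$$
Since $Q^2+4q^2=(c_1^2+c_2^2)^2\le1$ and $|c_1|\le(1+c_1^2)/2$, we have
$$|q|\le\tfrac12,\qquad|Q|\le1,\qquad|qQ|\le\tfrac14,\qquad|c_1|\le\tfrac34+\tfrac14Q. \tag{2.13}$$
Along any solution of (1.1), equation (2.1) gives
$$\dot q=\omega\big(\Omega(r)-\dot\phi\big)Q+r^{-1}\langle\nabla_eq,Bu\rangle. \tag{2.14}$$

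**Lemma 2.4.** *Let $\nu\ge0$, and let $D(\xi)$ be a smooth matrix function, independent of $\xi_0$, with $\|D\|+\xi\|dD/d\xi\|=O(\xi^\kappa)$. Define*
$$B(t)=\nu I+\exp(\phi J)D(\xi)\exp(-\phi J)\quad(t<T),\qquad B(t)=\nu I\quad(t\ge T).$$
*For small $\xi_0$ and $0\le\alpha\le\alpha_c$, we have $B\in\mathcal B^\alpha$ and $\|B-\nu I\|_{\mathcal B^\alpha}=O(\xi_0^{m(\alpha_c-\alpha)})$.*

**Proof.** By (2.11) and $m>p+1$, we have $\|B-\nu I\|\le C\xi^\kappa$ and $\|\dot B\|\le C\xi^{\kappa-m}$ on $[0,T)$. The derivative of $\xi^{p+1}$ is bounded. Hence, for small $\xi_0$, if $0<s\le\xi(t)^m$ then $t+s<T$ and $\xi\ge\xi(t)/2$ on $[t,t+s]$. It follows that, for all $t<T$ and $s>0$,
$$\|B(t+s)-B(t)\|\le C\xi(t)^\kappa\min\{1,s\,\xi(t)^{-m}\}\le C\xi_0^{\kappa-m\alpha}s^\alpha.$$
This proves the lemma. ∎

## 3 Proof of the Maximum Principle below the Threshold

**Proof of Theorem 1.1.** Let $u^*$ be optimal, and write $x^*=1-\|y^*\|$. With the constants of Lemma 2.3, choose $t_0<t^*$ such that
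$$x^*(t_0)<x_*,\qquad C_*x^*(t_0)^\eta\le\varepsilon_*.$$
Fix $\tau\in(t_0,t^*)$.

*Step 1. A penalized problem*

Let $V(r)=\int_r^1ds/F(s)$. For $0<\varepsilon<t^*-\tau$, define on $\mathcal U_{ad}$
$$\mathcal P_\varepsilon(u)=V\big(\|y(t^*-\varepsilon;u)\|\big)+\frac12\int_0^\tau\|u-u^*\|^2dt.$$
The penalty acts only before $\tau$. This will give an exact maximum condition after $\tau$, as Lemma 2.3 requires.

By Lemma 2.1 and weak lower semicontinuity, $\mathcal P_\varepsilon$ has a minimizer $u_\varepsilon$. Call its state $y_\varepsilon$. By (2.2),
$$\mathcal P_\varepsilon(u_\varepsilon)\le\mathcal P_\varepsilon(u^*)\le C\varepsilon.$$
Consequently $u_\varepsilon\to u^*$ in $L^2(0,\tau)$, and $y_\varepsilon\to y^*$ uniformly on $[0,\tau]$.

*Step 2. Necessary conditions for $u_\varepsilon$*

Let $\psi_\varepsilon$ solve the adjoint equation along $y_\varepsilon$ on $[0,t^*-\varepsilon]$, with
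$$\psi_\varepsilon=\frac{y_\varepsilon}{\|y_\varepsilon\|\,F(\|y_\varepsilon\|)}\qquad\text{at }t=t^*-\varepsilon.$$
On this interval all admissible states stay away from the singularities of $f$. We may therefore differentiate $\mathcal P_\varepsilon(u_\varepsilon+s(u-u_\varepsilon))$ at $s=0^+$. For every $u\in\mathcal U_{ad}$, this gives
$$\int_0^{t^*-\varepsilon}\langle\psi_\varepsilon,B(u-u_\varepsilon)\rangle\,dt\le\int_0^\tau\langle u_\varepsilon-u^*,u-u_\varepsilon\rangle\,dt. \tag{3.1}$$
Taking $u=u_\varepsilon$ on $[0,\tau]$ shows that $(u_\varepsilon,\psi_\varepsilon)$ satisfies the maximum condition a.e. on $[\tau,t^*-\varepsilon]$.

The quantity $\mathcal E_\varepsilon$ formed from $(y_\varepsilon,\psi_\varepsilon)$ vanishes at $t^*-\varepsilon$. For small $\varepsilon$, Lemma 2.3 gives
$$\mathcal E_\varepsilon(\tau)\le C_*(1-\|y_\varepsilon(\tau)\|)^\eta. \tag{3.2}$$

*Step 3. The limit $\varepsilon\to0$*

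By (3.2), the vectors $\psi_\varepsilon(\tau)$ are bounded. Along a subsequence, $\psi_\varepsilon$ converges uniformly on $[0,\tau]$ to a solution $\psi^\tau$ of (1.2). In (3.1), take $u=u_\varepsilon$ after $\tau$ and pass to the limit. This shows that $\psi^\tau$ satisfies (1.3) on $[0,\tau]$.

Let $\mathcal E^\tau$ be formed from $(y^*,\psi^\tau)$. By (3.2), $\mathcal E^\tau(\tau)\le C_*x^*(\tau)^\eta\le\varepsilon_*$. A second application of Lemma 2.3 yields
$$\mathcal E^\tau(t)\le C_*(C_*+1)\,x^*(t)^\eta,\qquad t\in[t_0,\tau]. \tag{3.3}$$

*Step 4. The limit $\tau\to t^*$*

By (3.3), the vectors $\psi^\tau(t_0)$ are bounded. Along a sequence $\tau\to t^*$, the functions $\psi^\tau$ converge locally uniformly on $[0,t^*)$. The limit $\psi$ satisfies (1.2), (1.3), and the bound (3.3) on $[t_0,t^*)$. After enlarging the constant to cover $[0,t_0]$, we obtain (1.5).

Estimate (1.5) implies $F(\|y^*(t)\|)\,\|\psi(t)\|\to1$ as $t\to t^*$. Hence $\psi$ is nontrivial and satisfies (1.4). ∎

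## 4 Optimal Controls without Multipliers

**Proof of Theorem 1.2.** We carry a parameter $\nu\in\{0,1\}$. The theorem uses $\nu=1$, and Remark 4.1 uses $\nu=0$.

*Step 1. The construction*

In Section 2.4, take
$$N=\frac8\omega,\qquad M=4\omega mN^2=32mN,\qquad b_1=\nu+\frac{15}8\beta,\qquad b_2=0.$$
Define
$$B(t)=(\nu+\beta)I+\beta\,n_1n_1^T\quad(t<T),\qquad B(t)=\nu I\quad(t\ge T).$$
Lemma 2.4 gives $B\in\mathcal B^{\alpha_c}$. It also gives $B\to\nu I$ in $\mathcal B^\alpha$ as $\xi_0\to0$, for $\alpha<\alpha_c$. If $\nu=1$, then $\|B^{-1}\|\le1$. Since $K_0\le1+2M$, we have $F(\|\bar y(0)\|)>2K_0$ for small $\xi_0$.

The trajectory $\bar y$ is generated by the control
$$\bar u=\frac{\nu+15\beta/8}{\nu+2\beta}\,n_1,$$
whose norm is less than $1$ on $[0,T)$. On the other hand, (2.13) shows that every $u$ with $\|u\|\le1$ satisfies
$$\langle Bu,e\rangle\le\nu+\beta+\beta|c_1|\le b_1+\beta\Big(\frac Q4-\frac18\Big). \tag{4.1}$$

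*Step 2. A lower bound for all quenching times*

Let $y$ be an admissible trajectory starting in $S$. For $t<\min\{T,T_q\}$, put
$$\Phi=r-\bar r-a(1+q).$$
We show that $\dot\Phi<0$ at almost every time at which $0\le\Phi\le\xi a$.

At such a time, $r-\bar r=a(1+q+o(1))=o(\xi)$. The mean value theorem gives
$$F(r)-F(\bar r)=\big(pN(1+q)+o(1)\big)\xi^\kappa,$$
$$\Omega(r)-\Omega(\bar r)=\big(mN(1+q)+o(1)\big)\xi^{-p-1}.$$
Here $\dot\phi=\Omega(\bar r)$. By (2.12), (2.14) and the choice of $M$,
$$a\dot q=\Big(\frac M4(1+q)Q+o(1)\Big)\xi^\kappa.$$
Combining these relations with (2.1), (2.11)–(2.13) and (4.1), we obtain
$$\begin{aligned}
\xi^{-\kappa}\dot\Phi&\le pN(1+q)+M\Big(\frac Q4-\frac18\Big)+(m-p)N(1+q)-\frac M4(1+q)Q+o(1)\\
&=mN(1+q)-\frac M8-\frac M4qQ+o(1)\\
&\le\frac32mN-\frac M{16}+o(1)=-\frac12mN+o(1).
\end{aligned}$$
Fix $\xi_0$ so small that the last expression is negative and $3a\le\xi$.

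Suppose that $\Phi(0)<0$. If $\Phi$ were positive at some later time, it would be strictly decreasing just after its last preceding zero, which is impossible. Thus $\Phi\le0$, and
$$1-r\ge\xi-\tfrac32a\ge\tfrac12\xi\qquad\text{on }[0,\min\{T,T_q\}).$$
It follows that $T_q\ge T$.

For $y^0=\bar y(0)$ we have $\Phi(0)=-a(0)<0$. Therefore
$$T_q(y^0,u)\ge T\quad\text{for all }u\in\mathcal U_{ad}\text{ and all }y^0\text{ near }\bar y(0). \tag{4.2}$$

*Step 3. The proof of (i) and (ii)*

On $[0,T/2]$, the matrix $B^{-1}$ is bounded and $\max\|\bar u\|<1$. Given $0<\tau\le T/4$ and a small vector $z$, consider the path
$$y(t)=\bar y(t)+\frac{T/2-t}{T/2-\tau}\,z,\qquad\tau\le t\le T/2.$$
It is generated by the control $B^{-1}(\dot y-f(y))=\bar u+O(\|z\|)$, where the error bound is uniform in $\tau$. Hence there is $\delta>0$, independent of $\tau$, such that this control is admissible whenever $\|z\|\le\delta$. Continuing with $\bar u$ after $T/2$ produces quenching at time $T$.

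Choose a small $\tau$ and a small open neighbourhood $O\subset S$ of $\bar y(0)$ on which (4.2) holds and $F(\|y^0\|)>2K_0$. Velocities are bounded near $\bar y(0)$, so we can arrange that every admissible trajectory from $O$ satisfies $\|y(\tau)-\bar y(\tau)\|\le\delta$. Every admissible control on $[0,\tau]$ can then be continued so that quenching occurs at $T$. Together with (4.2), this proves (i) and (ii).

*Step 4. The proof of (iii)*

By (ii), some optimal control vanishes on $[0,\tau]$. For this control, (1.3) gives $B^T\psi=0$ a.e. on $[0,\tau]$. Since $B$ is invertible there and (1.2) is linear, $\psi$ vanishes identically. ∎

**Remark 4.1.** For $\nu=0$, the control $\bar u$ has constant norm $15/16$. The lower bound (4.2) remains valid when $\rho_0$ is decreased. Hence the optimal time from $\bar y(0)$ equals $T$ for every $\rho_0\in[15/16,1]$. A larger control bound need not shorten the quenching time, even though $B(t)$ is invertible at every $t<t^*$.

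## 5 A Unique Optimal Control with an Unbounded Multiplier

**Proof of Theorem 1.3.** In Section 2.4, take
$$N=\frac{p+1/2}{\omega m},\qquad b_1=1+2\beta.$$
We shall choose $M$ large, and then $\xi_0$ small. In this proof, $C$ denotes constants that depend only on $p,m,J,d$. Estimates involving $C$ are asserted for $\xi_0$ sufficiently small in terms of $M$.

*Step 1. The reference trajectory and its adjoint state*

By (2.11), $\dot a=-N(m-p)\xi^{m-p-1}(F(\bar r)+b_1)$ is a known function of $\xi$. Define $b_2(\xi)$ and $\gamma(\xi)$ by the linear equations
$$\gamma=a\omega\Omega'(\bar r)-F'(\bar r)-\frac{ab_2}{\bar r^2},\qquad b_2=\dot a+a\gamma-\frac{ab_1}{\bar r}. \tag{5.1}$$
Explicitly,
$$b_2=\Big(1+\frac{a^2}{\bar r^2}\Big)^{-1}\Big(\dot a+a^2\omega\Omega'(\bar r)-aF'(\bar r)-\frac{ab_1}{\bar r}\Big).$$
These formulas and the choice of $N$ give
$$|b_2|+\xi\Big|\frac{db_2}{d\xi}\Big|\le C\xi^\kappa,\qquad\gamma=\Big(\frac12+o(1)\Big)\xi^{-p-1}. \tag{5.2}$$
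This specifies $\bar y$ and $\bar b$. Put
$$\zeta=n_1-\frac a{\bar r}\,n_2,\qquad\psi(t)=\exp\Big(\int_0^t\gamma\,ds\Big)\zeta(t).$$
We have $\langle\zeta,J\bar y\rangle=-\omega a$ and
$$\dot\zeta=\Omega(\bar r)J\zeta+\frac{ab_2}{\bar r^2}\,n_1+\Big(\frac{b_2-\dot a}{\bar r}+\frac{a(F(\bar r)+b_1)}{\bar r^2}\Big)n_2.$$
Substitute $\psi$ into (2.6). The $n_1$ and $n_2$ components are exactly the two equations (5.1), and the other components vanish. Thus $\psi$ solves the adjoint equation along $\bar y$. Equivalently,
$$\dot\zeta+f_y(\bar y)\zeta=-\gamma\zeta. \tag{5.3}$$
By (5.2) and (2.12), $\gamma\ge-\dot\xi/(4\xi)$. Therefore
$$\|\psi(t)\|\ge\big(\xi_0/\xi(t)\big)^{1/4}\to+\infty\qquad\text{as }t\to T. \tag{5.4}$$

*Step 2. The control matrix*

Let $\bar u=\zeta/\|\zeta\|$, and define
$$B=\bar b\,\bar u^T+(1+\beta)(I-\bar u\bar u^T)\quad(t<T),\qquad B=I\quad(t\ge T).$$
Then
$$B\bar u=\bar b,\qquad B^T\zeta=\Big(b_1-\frac{ab_2}{\bar r}\Big)\bar u, \tag{5.5}$$
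and the scalar factor is positive. So $\bar u$ generates $\bar y$, and $(\bar u,\psi)$ satisfies the maximum condition.

Write
$$B-I=\big(2\beta n_1+b_2n_2+n_1-\bar u\big)\bar u^T+\beta(I-\bar u\bar u^T).$$
This formula and (5.2) show that Lemma 2.4 applies for each fixed $M$. Hence $B\in\mathcal B^{\alpha_c}$, and $B\to I$ in $\mathcal B^\alpha$ as $\xi_0\to0$, for $\alpha<\alpha_c$.

Let $B_0=(1+\beta)I+\beta n_1n_1^T$. Since $\|\bar u-n_1\|\le Ca$, we have
$$\|B-B_0\|\le|b_2|+C(1+\beta)a\le C\xi^\kappa. \tag{5.6}$$
For large $M$ the right side is at most $\beta/2$, so $\|B^{-1}\|\le1$. We take $y^0=\bar y(0)$. The number $K_0$ is bounded independently of $\xi_0$, so $F(\|y^0\|)>2K_0$ for small $\xi_0$.

*Step 3. A verification function*

For $t<T$ and $0<\|y\|<1$, define
$$W(t,y)=r-\bar r-aq,\qquad G(t,y)=W_t+\langle\nabla W,f(y)\rangle+\|B^T\nabla W\|.$$
Here $\nabla W=e-(a/r)\nabla_eq$, so $\nabla W(t,\bar y)=\zeta$. Along every admissible trajectory,
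$$\frac d{dt}W(t,y(t))\le G(t,y(t))\quad\text{a.e.} \tag{5.7}$$
By (2.1), (2.11) and (2.14),
$$G=F(r)-F(\bar r)-\dot a\,q-a\omega\big(\Omega(r)-\dot\phi\big)Q+\|B^T\nabla W\|-b_1. \tag{5.8}$$
Let $\Gamma(t,e)=G(t,(\bar r+aq)e)$ be the restriction of $G$ to the hypersurface $W=0$. We claim that, for large $M$,
$$\Gamma(t,e)\le-\frac\beta2(1-|c_1|)\qquad\text{for all unit vectors }e. \tag{5.9}$$

We first show that $\Gamma(t,\cdot)$ vanishes to first order at $\pm n_1$. Put $G_0=W_t+\langle\nabla W,f+\bar b\rangle$. Differentiating the identities $W(t,\bar y(t))=0$ and $\nabla W(t,\bar y(t))=\zeta$, and using (5.3), we get
$$G_0(t,\bar y)=0,\qquad\nabla G_0(t,\bar y)=\dot\zeta+f_y(\bar y)\zeta=-\gamma\nabla W(t,\bar y).$$
The difference
$$G-G_0=\|B^T\nabla W\|-\langle\bar u,B^T\nabla W\rangle$$
is smooth and nonnegative, and it vanishes at $\bar y$ by (5.5). So $G$ and $G_0$ have the same value and gradient there. This gradient is normal to $\{W=0\}$. Hence $\Gamma$ and its differential on the sphere vanish at $n_1$. Since $\Gamma$ is even in $e$, they also vanish at $-n_1$.

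Next, write
$$\Gamma=\big(\|B_0e\|-b_1\big)+R.$$
The first term vanishes at $\pm n_1$ and satisfies
$$\|B_0e\|-b_1\le-\beta(1-|c_1|). \tag{5.10}$$
It therefore vanishes to first order at $\pm n_1$, and so does $R$.

We now check that the $C^2$ norm of $R(t,\cdot)$ on the unit sphere is at most $C\xi^\kappa$. For $|r-\bar r|\le a$, (2.12) and (5.2) give
$$aF'(r)+a^2|F''(r)|+|\dot a|+a^2\Omega'(r)+a^3\Omega''(r)+a|b_2|\le C\xi^\kappa.$$
With $r=\bar r+aq$, this bounds in $C^2$ the expression
$$F(r)-F(\bar r)-\dot a\,q-a\omega\big(\Omega(r)-\dot\phi\big)Q$$
that appears in (5.8).

It remains to bound $\|B^T\nabla W\|-\|B_0e\|$. By (5.6), the vector function $B^T\nabla W-B_0e$, restricted to $W=0$, has $C^2$ norm at most
$$C\|B-B_0\|+Ca\|B\|\le C\xi^\kappa.$$
Divide both vectors by $1+\beta$. The eigenvalues of $B_0/(1+\beta)$ lie in $[1,2]$. The rescaled difference has $C^2$ norm at most $C/M$, which is at most $1/2$ for large $M$. The Euclidean norm is smooth on $\{1/2\le\|v\|\le3\}$. By the chain rule and homogeneity, $\|B^T\nabla W\|-\|B_0e\|$ has $C^2$ norm at most $C\xi^\kappa$.

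Taylor's formula at the nearer of the two points $\pm n_1$ now gives
$$|R|\le C\xi^\kappa(1-|c_1|).$$
Since $C$ is independent of $M$, we may fix $M$ large enough that also $M\ge2C$. Together with (5.10), this proves (5.9).

*Step 4. Optimality of $\bar u$*

Differentiate (5.8) in $r$ with $e$ fixed. For $|r-\bar r|\le\xi/2$,
$$\xi^{p+1}\partial_rG=p\Big(\frac\xi x\Big)^{p+1}-\Big(p+\frac12\Big)\Big(\frac\xi x\Big)^{m+1}Q+o(1).$$
Since $|Q|\le1$, there is $\delta\in(0,1/2)$, depending only on $p$ and $m$, such that
$$-\frac58\le\xi^{p+1}\partial_rG\le C\qquad\text{in the layer }|r-\bar r|\le\delta\xi.$$
For small $\xi_0$, the hypersurface $W=0$ lies in the interior of this layer. Integrating radially from it, we obtain in the layer
$$G\le\Gamma+C\xi^{-p-1}W\ \ \text{if }W\ge0,\qquad G\le\Gamma+\frac58\xi^{-p-1}|W|\ \ \text{if }W\le0. \tag{5.11}$$

Take any admissible trajectory from $y^0$, and put $w(t)=W(t,y(t))$ for $t<\min\{T,T_q\}$. Then $w(0)=0$. Suppose that $w$ is positive at some time. Just after its last preceding zero, the trajectory is in the layer. There (5.7), (5.9) and (5.11) give $\dot w\le C\xi^{-p-1}w$. Gronwall's inequality then contradicts $w>0$.

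Thus $w\le0$, and $1-r\ge\xi-a/2\ge\xi/2$. Hence $T_q\ge T$. Since $\bar y$ quenches at $T$, we conclude that $t^*=T$ and that $\bar u$ is optimal.

*Step 5. Uniqueness of the optimal control*

Let $u$ be optimal, so that $T_q=T$. Both $x$ and $\xi$ are at most $\xi_0$. By (2.1) and (2.11), both $x^{p+1}$ and $\xi^{p+1}$ have derivative $-(p+1)+o(1)$, and both vanish at $T$. So $x/\xi=1+o(1)$, uniformly over the optimal controls. For small $\xi_0$, the trajectory therefore stays in the layer throughout $[0,T)$.

Let $v=-w\ge0$. By (5.7), (5.9), (5.11) and (2.12),
$$\dot v\ge-\frac58\xi^{-p-1}v\ge\frac34\,\frac{\dot\xi}{\xi}\,v.$$
Thus $\xi^{-3/4}v$ is nonnegative and nondecreasing. But $v\le\delta\xi+a/2\le\xi$, so $\xi^{-3/4}v\to0$ as $t\to T$. It follows that $w\equiv0$.

Now (5.7) and (5.9) give $0\le-\frac\beta2(1-|c_1|)$ a.e. Hence $e=\pm n_1$, and by continuity $e=n_1$. Then $q=0$ and $r=\bar r$, so $y=\bar y$. Since $B$ is invertible, $u=\bar u$ a.e. on $[0,T]$.

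*Step 6. Uniqueness and growth of the multiplier*

By Steps 1 and 2, $\psi$ is a multiplier for $\bar u$. Let $\widetilde\psi$ be any multiplier. It never vanishes, because it is a nontrivial solution of a linear equation.

By (1.3), $B^T\widetilde\psi$ is a positive multiple of $\bar u$ at almost every time. By (5.5) and the invertibility of $B$, the vector $\widetilde\psi$ is a positive multiple of $\psi$ at any such time. Both functions solve (1.2), so $\widetilde\psi=c\psi$ on $[0,T)$ for a constant $c>0$. Finally, (5.4) gives $\|\widetilde\psi(t)\|\to+\infty$ as $t\to t^*$. ∎
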